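\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\RR}{\mathcal R}
\newcommand{\Rk}{\mathfrak R}
\newcommand{\Dk}{\mathfrak D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Online to Batch Conversion for Pairwise Loss Functions:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kar, Sriperumbudur, Jain and Karnick that converts the regret of an online learner with a bounded pairwise loss into an excess risk bound in terms of Rademacher complexities. The proof exhibits one supermartingale and uses only Hoeffding's lemma and Markov's inequality. It needs no uniform convergence bound, no union bound and no separate analysis of the risk minimizer. It also removes a $\sqrt{\log n}$ factor and halves the coefficient of the complexity term, which becomes optimal. The same construction handles finite buffers and, with a further argument, strongly convex losses.
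\end{abstract}

\section{Introduction}
In ranking, metric learning and related tasks, a hypothesis is judged on two examples at once. In AUC maximization, for instance, a scoring function is penalized when it places a negative example above a positive one. An online learner for such a task pairs each new point with earlier ones. Its current hypothesis was fitted to those earlier points, so its penalty is a biased estimate of its risk, and the martingale argument of \citet{ccg} does not apply as it stands.

\citet{wang12,wang13} controlled this bias with covering numbers, after discarding an initial fraction of the hypotheses. \citet{kar} obtained a bound for the whole ensemble in terms of Rademacher complexities. This is their main result (Theorem~3 there), and the one we reprove. Their argument splits the error into a martingale and a bias. It treats the martingale by the Azuma--Hoeffding inequality, and the bias by proving a uniform convergence bound in every round and taking a union bound. A converse lemma then deals with the risk minimizer. Later work has studied Markovian data \citep{duchemin} and particular gradient methods \citep{yang}, but we know of no simpler proof of the general theorem.

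Our proof follows a single potential: the error accumulated so far, plus the expected Rademacher suprema of the rounds still to come. The suprema are evaluated on a copy of the stream in which each point has been redrawn with probability $1/2$. With this choice the potential is a supermartingale that starts exactly at the complexity term and ends exactly at the total error.

The ingredients have precedents. Averaging out the newest point before introducing signs is the \emph{symmetrization of expectations} of \citet{kar}. Our Lemma~\ref{lem:id} is a conditional, pairwise form of the identity in \citet[Lemma~4.1]{wangmao}. Potentials that join the observed past to a symmetrized future are used by \citet{relax} to design algorithms. \citet{wang13} add up the influence of one ghost point over later rounds in a variance estimate. What we add is a potential that lets the usual exponential moment argument be run just once.

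\medskip\noindent{\bf Our Contributions}:
\begin{enumerate}[(a)]
\item A short proof of the conversion theorem under its original hypotheses, with a sharper conclusion (Section~\ref{sec:bounded} and Appendices~\ref{app:id} and~\ref{app:pot}).
\item As a supplement, a direct proof of the fast rate for strongly convex losses (Section~\ref{sec:fast}).
\item The corresponding bounds for finite buffers, by substitution (Section~\ref{sec:buffer}).
\end{enumerate}

\section{Problem Setup}
Let $n\ge2$, let $z_1,\dots,z_n$ be i.i.d.\ points of a space $\cZ$, and write $Z^j=(z_1,\dots,z_j)$. The loss is any function $\ell:\cH\times\cZ\times\cZ\to[0,B]$. The risk of $h$ is $\cL(h)=\E\,\ell(h,z,z')$, where $z,z'$ are independent draws, and $h^*$ minimizes it over $\cH$. Throughout, $t$ ranges over $2,\dots,n$ and $\delta\in(0,1)$.

In round $t$ the learner chooses $h_{t-1}\in\cH$ as a function of $Z^{t-1}$. (If it uses independent randomness, we condition on that.) It then pays $\hat\cL_t(h_{t-1})$, where
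\[
\hat\cL_t(h)=\sum_{\tau<t}w_{t\tau}\,\ell(h,z_t,z_\tau)
\]
and $w_t\in\mathbb R^n$ is the uniform probability vector on a fixed set of $k_t\ge1$ indices smaller than $t$. The main theorem concerns \emph{all-pairs} penalties, for which $k_t=t-1$ and $w_{t\tau}=1/(t-1)$ for $\tau<t$. Other index sets are needed only in Section~\ref{sec:buffer}. The learner has \emph{regret bound} $\Rk_n$ if
\[
\sum_t\hat\cL_t(h_{t-1})\le\inf_{h\in\cH}\sum_t\hat\cL_t(h)+\Rk_n .
\]
We wish to bound the total excess risk $\Dk_n=\sum_t\big(\cL(h_{t-1})-\cL(h^*)\big)$ in terms of
\[
\RR_k=\RR_k(\ell\circ\cH)=\E\sup_{h\in\cH}\frac1k\sum_{\tau=1}^k\epsilon_\tau\,\ell(h,z,z_\tau)\ \ge0,
\]
where the points $z,z_\tau$ and the uniform signs $\epsilon_\tau$ are all independent. Theorem~3 of \citet{kar} states that for all-pairs penalties, with probability at least $1-\delta$,
\begin{equation}\label{eq:kar}
\frac{\Dk_n}{n-1}\le\frac{\Rk_n}{n-1}+\frac4{n-1}\sum_t\RR_{t-1}+6B\sqrt{\frac{\log(n/\delta)}{n-1}} .
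\end{equation}
As in that paper, functions and suprema over $\cH$ are taken to be measurable. By $\E[\,\cdot\mid Z^j]$ we mean integration over all variables other than $z_1,\dots,z_j$, so it is defined for every value of $Z^j$.

\section{The Conversion Bound for Bounded Loss Functions}\label{sec:bounded}
Let $g_h=\ell(h,\cdot,\cdot)-\ell(h^*,\cdot,\cdot)$, which takes values in $[-B,B]$. The error made in estimating the excess risk of $h$ in round $t$ is
\[
\Delta_t(h)=\E\,g_h(z,z')-\sum_{\tau<t}w_{t\tau}\,g_h(z_t,z_\tau),
\]
and the regret bound gives
\begin{equation}\label{eq:regret}
\Dk_n\le\Rk_n+\sum_t\Delta_t(h_{t-1}).
\end{equation}

Draw fresh points $z,\tilde z_1,\dots,\tilde z_n$ and uniform signs $\epsilon_1,\dots,\epsilon_n$, independently of each other and of the stream. The signs decide which points of the stream are redrawn:
\[
u_\tau=\begin{cases}\tilde z_\tau&\text{if }\epsilon_\tau=+1,\\ z_\tau&\text{if }\epsilon_\tau=-1,\end{cases}
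\qquad
A_t(h)=2\sum_{\tau<t}w_{t\tau}\,\epsilon_\tau\,g_h(z,u_\tau),
\qquad
S_t=\sup_{h\in\cH}A_t(h).
\]

\begin{lem}\label{lem:id}
For every $h\in\cH$ and every value of $Z^{t-1}$, we have $\E[\Delta_t(h)\mid Z^{t-1}]=\E[A_t(h)\mid Z^{t-1}]$. Moreover, $\E S_t=2\RR_{k_t}$.
\end{lem}

The proof averages over the two values of each sign (Appendix~\ref{app:id}). Now define the potential
\[
W_j=\sum_{t\le j}\Delta_t(h_{t-1})+\sum_{t>j}\E[S_t\mid Z^j],\qquad j=0,\dots,n .
\]
It runs from $W_0=2\sum_t\RR_{k_t}$ to $W_n=\sum_t\Delta_t(h_{t-1})$. The learner may react to $z_j$ in any way, but none of the hypotheses it chooses after seeing $z_j$ appears in $W_j$. This is why the potential has small fluctuations. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and put $c=2B\sum_t(e_t+w_t)$.

\begin{lem}\label{lem:pot}
Fix $1\le j\le n$ and a value of $Z^{j-1}$. As a function of $z_j$, the potential $W_j$ has mean at most $W_{j-1}$ and takes values in an interval of length $c_j$.
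\end{lem}

This is checked term by term in Appendix~\ref{app:pot}. We combine it with Hoeffding's lemma \citep{hoeffding}: if $X$ takes values in an interval of length $a$, then $\E e^{\lambda X}\le e^{\lambda\E X+\lambda^2a^2/8}$. For $\lambda>0$ we get
\[
\E\big[e^{\lambda W_j}\mid Z^{j-1}\big]\le e^{\lambda W_{j-1}+\lambda^2c_j^2/8},
\qquad\text{and hence}\qquad
\E e^{\lambda(W_n-W_0)}\le e^{\lambda^2\|c\|_2^2/8}.
\]
By Markov's inequality with $\lambda=\sqrt{8\log(1/\delta)}/\|c\|_2$, we have $W_n\le W_0+\|c\|_2\sqrt{\log(1/\delta)/2}$ with probability at least $1-\delta$. Now $\|\sum_te_t\|_2=\sqrt{n-1}$ and $\|w_t\|_2=k_t^{-1/2}$. So on this event, \eqref{eq:regret} and the triangle inequality give
\begin{equation}\label{eq:general}
\Dk_n\le\Rk_n+2\sum_t\RR_{k_t}+B\Big(\sqrt{n-1}+\sum_tk_t^{-1/2}\Big)\sqrt{2\log(1/\delta)} .
\end{equation}
Since $\sum_t(t-1)^{-1/2}\le2\sqrt{n-1}$, we have proved the following.

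\begin{thm}\label{thm:main}
Suppose $\ell$ takes values in $[0,B]$ and the learner has regret bound $\Rk_n$ for the all-pairs penalties. With probability at least $1-\delta$,
\[
\frac1{n-1}\sum_{t=2}^n\cL(h_{t-1})\le\cL(h^*)+\frac{\Rk_n}{n-1}+\frac2{n-1}\sum_{t=2}^n\RR_{t-1}(\ell\circ\cH)+3B\sqrt{\frac{2\log(1/\delta)}{n-1}} .
\]
\end{thm}

This implies \eqref{eq:kar} for every $n$ and $\delta$, because $\RR_k\ge0$ and $3\sqrt2<6$.

\subsection{Discussion of the proof}
The original proof uses the Azuma--Hoeffding inequality, $n-1$ applications of McDiarmid's inequality, a chain of symmetrization inequalities and a union bound, and then needs the converse estimate for $h^*$. Each of those two concentration inequalities is usually proved by iterating Hoeffding's lemma along a martingale. We carry out that iteration once, so the saving does not come from citing stronger tools. The symmetrization chain becomes an identity, and the converse estimate is absorbed in the definition of $g_h$. No tail bound for an individual round is proved or used, which is why $\log n$ disappears.

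The data-dependent bound in Lemma~1 of \citet{kar} also follows. Taking $g_h=\ell(h,\cdot,\cdot)$ halves $c$, and the same proof shows that with probability at least $1-\delta$,
\[
\sum_t\cL(h_{t-1})\le\sum_t\hat\cL_t(h_{t-1})+2\sum_t\RR_{t-1}+3B\sqrt{(n-1)\log(1/\delta)/2}.
\]

The coefficient $2$ in Theorem~\ref{thm:main} cannot be lowered. Let the data be uniform on $[0,1]$, let $\cH$ consist of the zero function and the indicators of complements of finite sets, and let $\ell(h,z,z')=h(z')$. Then $\RR_k=1/2$ for all $k$. A learner that plays the indicator of the complement of $\{z_1,\dots,z_{t-1}\}$ has zero regret, yet its excess risk is $1=2\RR_{t-1}$ in every round.

\section{Fast Rates for Strongly Convex Loss Functions}\label{sec:fast}
Lemma~\ref{lem:id} also gives a direct route to fast rates. Let $\cH$ be a convex subset of a normed space, and consider the losses studied in Section~4 of \citet{kar}:
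\[
\ell(h,z,z')=\psi\big(\ip h{\phi(z,z')}\big)+r(h).
\]
Here $\psi:\mathbb R\to\mathbb R$ is convex, $r$ is $\sigma$-strongly convex, and $\|\phi\|_*\le\rho$ in the dual norm. We fix the meaning of two constants in that paper as follows. First, $L$ is the Lipschitz constant of $\psi$. Second, the dimension factor $C_d\ge1$ satisfies
\[
\E\Big\|\sum_{\tau=1}^k\epsilon_\tau v_\tau\Big\|_*\le C_d\,\rho\sqrt k
\]
for all $k$ and all $v_1,\dots,v_k$ in the range of $\phi$. One may take $C_d=1$ in a Hilbert space, and $C_d=\sqrt{2\log(2d)}$ for the $L_1$ norm on $\mathbb R^d$.

\begin{thm}\label{thm:fast}
In this setting, suppose the learner has a deterministic regret bound $\Rk_n\ge0$. Put
\[
N=\sum_t\frac1{k_t},\qquad K=\frac{4L^2\rho^2N}{\sigma}\Big(2C_d^2+9\log\frac4\delta\Big).
\]
With probability at least $1-\delta$, we have $\Dk_n\le\Rk_n+2\sqrt{K\Rk_n}+4K$.
\end{thm}

For all-pairs penalties $N\le1+\log n$, so $K=O\big((C_d^2+\log(1/\delta))\log n\big)$. Theorem~5 of \citet{kar} is, up to constants, the same bound with $C_d^2\log n\log(n/\delta)$ in place of $K$. Their proof relies on the fast batch rates of \citet{sss} and on a Freedman-type inequality from \citet{kt}. Ours needs neither. It subtracts a quadratic inside the supremum defining $S_t$, in the manner of offset Rademacher complexities \citep{lrs}, and pays for it out of the excess risk, as \citet{kt} do for the variance. The details are in Appendix~\ref{app:fast}.

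\section{Learning with Finite Buffers}\label{sec:buffer}
Suppose now that $z_t$ is paired only with the points in a buffer of capacity $s\le n-1$. We assume that in round $t$ the buffer holds $k_t=\min\{t-1,s\}$ distinct indices, and that the sequence of index sets is independent of the stream. This covers FIFO and reservoir sampling. We do not treat buffers that store an index more than once.

\begin{thm}\label{thm:buffer}
Suppose the learner has regret bound $\Rk_n$ for the penalties given by such a buffer. With probability at least $1-\delta$,
\[
\frac{\Dk_n}{n-1}\le\frac{\Rk_n}{n-1}+\frac2{n-1}\sum_t\RR_{\min\{t-1,s\}}+3B\sqrt{\frac{2\log(1/\delta)}s}.
\]
Under the assumptions of Theorem~\ref{thm:fast}, its conclusion also holds, with $N\le\log s+(n-1)/s$.
\end{thm}

\begin{proof}
Condition on the index sets. The stream remains i.i.d., so \eqref{eq:general} and Theorem~\ref{thm:fast} apply. We have $\sqrt{n-1}\le(n-1)/\sqrt s$ and
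\[
\sum_tk_t^{-1/2}\le2\sqrt s+\frac{n-1-s}{\sqrt s}\le\frac{2(n-1)}{\sqrt s},
\qquad
N\le1+\log s+\frac{n-1-s}s.\qedhere
\]
\end{proof}

For these buffers we recover both parts of Theorem~6 of \citet{kar}, the second under the condition $s<n/\log n$ that their proof also uses.

\section{Conclusion}
Online to batch conversion for bounded pairwise losses can be proved with one supermartingale, just as the first-order conversion is proved with one martingale. Reusing past points has two effects. It raises the starting value to $2\sum_t\RR_{k_t}$, and it widens the range of the $j$th increment by $2B$ times the total weight that $z_j$ later receives. The argument needs these weights to be independent of the stream, so buffers that inspect the data remain outside its scope.

\appendix

\section{Proof of Lemma~\ref{lem:id}}\label{app:id}
For $\tau<t$, averaging over the two values of $\epsilon_\tau$ gives
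\[
\E[2\epsilon_\tau g_h(z,u_\tau)\mid Z^{t-1}]=\E\,g_h(z,\tilde z_\tau)-\E[g_h(z,z_\tau)\mid Z^{t-1}].
\]
Given $Z^{t-1}$, the points $z$ and $z_t$ have the same law. Multiplying by $w_{t\tau}$ and summing proves the first claim.

Whatever the signs are, $z,u_1,\dots,u_n$ are i.i.d.\ draws from the data distribution. They are therefore independent of the signs. The part of $A_t(h)$ involving $h^*$ comes out of the supremum and has mean zero. The remaining supremum has mean $2\RR_{k_t}$ by definition. \qed

\section{Proof of Lemma~\ref{lem:pot}}\label{app:pot}
Clearly $\E W_1=W_0$. For $j\ge2$, fixing $Z^{j-1}$ fixes $h_{j-1}$, so the tower rule and Lemma~\ref{lem:id} give
\[
\E[W_j\mid Z^{j-1}]-W_{j-1}=\E[\Delta_j(h_{j-1})-S_j\mid Z^{j-1}]=\E[A_j(h_{j-1})-S_j\mid Z^{j-1}]\le0 .
\]
Now change $z_j$ alone. The terms of $W_j$ with $t<j$ do not move. The term $t=j$, present when $j\ge2$, moves by at most $2B$. For $t>j$, each $A_t(h)$ stays fixed if $\epsilon_j=+1$ and moves by at most $4Bw_{tj}$ if $\epsilon_j=-1$. The same then holds for $S_t$, so $\E[S_t\mid Z^j]$ moves by at most $2Bw_{tj}$. These bounds add up to $c_j$. \qed

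\section{Proof of Theorem~\ref{thm:fast}}\label{app:fast}
Nothing in this appendix is needed for Theorem~\ref{thm:main}. We use the inequality of \citet{mcd}: if a function $X$ of $k$ independent variables moves by at most $a$ when any one of them is changed, then $\mathbb P(X>\E X+x)\le e^{-2x^2/(ka^2)}$ for $x\ge0$. We also use a variant of the contraction principle of \citet[Theorem~4.12]{lt}, which we prove for completeness.

\begin{lem}\label{lem:contr}
Let $b,x_1,\dots,x_k$ be real functions on $\cH$, and let $\psi_1,\dots,\psi_k:\mathbb R\to\mathbb R$ be $a$-Lipschitz with $\psi_i(0)=0$. Then
\[
\E\exp\sup_h\Big[b(h)+\sum_i\epsilon_i\psi_i(x_i(h))\Big]\le\E\exp\sup_h\Big[b(h)+a\sum_i\epsilon_ix_i(h)\Big].
\]
\end{lem}

\begin{proof}
We may replace one summand at a time, conditioning on the other signs and absorbing the other summands into $b$. So let $k=1$. Put $p=\sup(b+ax_1)$ and $q=\sup(b-ax_1)$, which we may assume finite. For $h,h'\in\cH$, put $\beta=b(h)+\psi_1(x_1(h))$ and $\gamma=b(h')-\psi_1(x_1(h'))$. It suffices to show that $e^\beta+e^\gamma\le e^p+e^q$. The assumptions on $\psi_1$ give
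\[
\max\{\beta,\gamma\}\le\max\{p,q\},\qquad
\beta+\gamma\le b(h)+b(h')+a|x_1(h)-x_1(h')|\le p+q .
\]
We use only these comparisons of the maxima and of the sums, so by symmetry we may assume $p\ge q$. Then $v=p-\beta\ge0$ and $q\ge\gamma-v$. Hence $e^\gamma-e^q\le e^\gamma(1-e^{-v})\le e^p(1-e^{-v})=e^p-e^\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Write $G=L\rho$ and $d_t=\|h_{t-1}-h^*\|$. The regularizer cancels in $\Delta_t$, so we may redefine $g_h=\psi(\ip h\phi)-\psi(\ip{h^*}\phi)$, and $A_t$ with it, without changing $\Delta_t$. The first claim of Lemma~\ref{lem:id} holds by the same proof, and now $|g_h|\le G\|h-h^*\|$.

Fix $\eta\in(0,1)$ and put $\alpha=\eta\sigma/4$. Since $h^*$ minimizes the $\sigma$-strongly convex function $\cL$ on a convex set, $\cL(h)-\cL(h^*)\ge\frac\sigma2\|h-h^*\|^2$. Thus $2\alpha\sum_td_t^2\le\eta\Dk_n$. Define
\[
O_t=\sup_{h\in\cH}\big[A_t(h)-\alpha\|h-h^*\|^2\big],\qquad U_t=\E[O_t\mid Z^{t-1}].
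\]
Given $Z^{t-1}$, the variable $\Delta_t(h_{t-1})$ lies in an interval of length $2Gd_t$, and by Lemma~\ref{lem:id} its mean is at most $U_t+\alpha d_t^2$. Iterating Hoeffding's lemma with $\lambda=2\alpha/G^2$ gives
\[
\E\exp\Big(\lambda\sum_t\big(\Delta_t(h_{t-1})-U_t-2\alpha d_t^2\big)\Big)\le1 .
\]
By Markov's inequality and \eqref{eq:regret}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:one}
(1-\eta)\Dk_n\le\Rk_n+\sum_tU_t+\frac{G^2}{2\alpha}\log\frac2\delta .
\end{equation}

To bound $U_t$, condition on $z,u_1,\dots,u_n$, which leaves the signs independent and uniform. Put
\[
V=\sum_{\tau<t}w_{t\tau}\epsilon_\tau\phi(z,u_\tau),\qquad X=\frac{\sqrt{k_t}\,\|V\|_*}\rho,\qquad\theta_t=\frac{\alpha k_t}{8G^2}.
\]
Each $g_h(z,u_\tau)$ is an $L$-Lipschitz function of $\ip{h-h^*}{\phi(z,u_\tau)}$ that vanishes at $0$. Lemma~\ref{lem:contr}, followed by maximizing a quadratic in $\|h-h^*\|$, gives
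\[
\E_\epsilon e^{\theta_tO_t}
\le\E_\epsilon\exp\Big(\theta_t\sup_h\big[2L\ip{h-h^*}V-\alpha\|h-h^*\|^2\big]\Big)
\le\E_\epsilon e^{\theta_tL^2\|V\|_*^2/\alpha}
=\E_\epsilon e^{X^2/8}.
\]
The variable $X$ has mean at most $C_d$, and flipping one of its $k_t$ signs moves it by at most $2/\sqrt{k_t}$. So $Y=\max\{X-C_d,0\}$ satisfies $\mathbb P_\epsilon(Y>x)\le e^{-x^2/2}$, and $\E_\epsilon e^{Y^2/4}\le1+\int_1^\infty v^{-2}\,dv=2$. Since $X^2\le2C_d^2+2Y^2$, removing the conditioning and using Jensen's inequality gives
\[
\E e^{\theta_tU_t}\le\E e^{\theta_tO_t}\le2e^{C_d^2/4}.
\]
The numbers $1/(Nk_t)$ sum to one, so by convexity
\[
\E\exp\Big(\frac\alpha{8G^2N}\sum_tU_t\Big)\le\sum_t\frac{\E e^{\theta_tU_t}}{Nk_t}\le2e^{C_d^2/4}.
\]
By Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:two}
\sum_tU_t\le\frac{G^2N}\alpha\Big(2C_d^2+8\log\frac4\delta\Big).
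\end{equation}

We have $N\ge1$ because $k_2=1$. So with probability at least $1-\delta$, \eqref{eq:one} and \eqref{eq:two} give $(1-\eta)\Dk_n\le\Rk_n+K/\eta$. The deterministic choice $\eta=\sqrt K/(\sqrt K+\sqrt{\Rk_n+K})$ yields
\[
\Dk_n\le\frac{\Rk_n+K}{1-\eta}+\frac K\eta=\big(\sqrt{\Rk_n+K}+\sqrt K\big)^2\le\Rk_n+2\sqrt{K\Rk_n}+4K.\qedhere
\]
\end{proof}

\end{document}
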